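# Normal Approximation of Regression Scores in Total Variation after a Polynomial Change of Variables

Claude

*Autonomous unpublished manuscript*

Let $W=\sum y_i\xi_i\in\mathbb R^p$ be the normalized score of a linear model, with i.i.d. standardized $\xi_i$ and largest leverage $h$. Portnoy proved a normal approximation for $W$ when $p^{3/2}\log^2n/n\to0$. For each $r\ge1$ we approximate $W$ by a polynomial image of a normal vector, built from the design and $r+2$ moments of $\xi_i$. If $\xi_i$ has $2r+6$ moments and its law dominates a multiple of Lebesgue measure on some interval, the error in total variation is $O(p^{1/2}h^{(r+1)/2})$ for every design. For designs resembling a normal sample it tends to zero when $p=o(n^{(r+2)/(r+3)})$, and no approximation using only these moments has a wider range. If $\xi_i$ takes its values in a bounded interval on which the domination holds, then $r$ may grow and $h\log^\gamma(2p)\to0$ suffices, with $\gamma$ an absolute constant. For balanced leverages this allows $p=o(n/\log^\gamma n)$.

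*Key words and phrases:* Central limit theorem, robust regression, total variation, Cornish–Fisher expansion, growing dimension.

## 1. INTRODUCTION

The normal law approximates a sum of $n$ independent vectors in $\mathbb R^p$ only while $p$ is small enough, and the permissible size depends on the class of sets considered. For the score of a robust regression estimator, Portnoy [12] treated all sets with mildly regular boundaries. He assumed symmetric scores with an exponential moment, five conditions on the design, $p^2/n\to\infty$, and $p^{3/2}\log^2n/n\to0$. Several later theorems apply to this sum. The entropy bound of Bubeck and Ganguly [3, Theorem 3] covers all Borel sets but needs $p^2/n\to0$, as do the fourth-moment bounds for convex sets (see Fang and Koike [8] and the survey in [15]). Zhilova's inequality [15] reaches $p=o(n)$ for balanced designs, but only for ellipsoids.

Over all Borel sets the normal law itself cannot go so far. In Portnoy's setting it fails at $p\asymp n^{3/4}$ unless the fourth cumulant vanishes (see the Corollary in Section 2). We show that a polynomial change of variables removes this barrier. Maps of fixed degree reach any $p\le n^{1-\epsilon}$ when enough moments exist. For the usual bounded scores, maps of logarithmic degree reach $n$ up to a power of $\log n$.

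Such transformations go back to Cornish and Fisher [5]. Davie [7] and Zhang [13] developed them for Wasserstein distances in fixed dimension. The closest result in growing dimension is due to Katsevich and Katsevich [10], who approximate a given smooth density proportional to $e^{-nf}$ by a polynomial image of a normal law, with total variation error $O(p^{L+1}/n^L)$ for fixed $L$. They work from the derivatives of $f$. Here the sum need not have a density, and each summand lies on a line.

Consider the model $Y_i=x_i'\beta+R_i$, $i=1,\dots,n$, with i.i.d. errors and a fixed design matrix $X$ of rank $p$. Let $\psi$ be a score function with $E\psi(R_i)=0$ and $0<\sigma^2=E\psi^2(R_i)<\infty$. Put

$$\xi_i=\psi(R_i)/\sigma,\qquad y_i=(X'X)^{-1/2}x_i,\qquad W=\sum_{i=1}^ny_i\xi_i .\tag{1.1}$$

Then $\sum y_iy_i'=I$. The vector $W$ is the linear term of the M-estimator, and for least squares it is exactly the standardized estimation error. Like the main theorem of [12], our results concern $W$ itself.

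Write $\xi$ for a copy of $\xi_i$ and $\kappa_k$ for its cumulants. Let $H_{ij}=y_i'y_j$, $h_i=H_{ii}$ and $h=\max h_i$. Define the effective dimension

$$p_*=\kappa_3^2\,h^{-1}\sum_{i,j}H_{ij}^3+h^{-2}\sum_{i,j}H_{ij}^4 .$$

Both sums are nonnegative (Lemma 2.3). Since $|H_{ij}|\le h\le1$ and $\sum H_{ij}^2=p$,

$$h^2\le h^{-2}\sum_ih_i^4\le p_*\le(1+\kappa_3^2)\,p.\tag{1.2}$$

The following conditions will be used.

**(P$_r$)** $E|\xi|^{2r+6}<\infty$.

**(D)** There are a nondegenerate compact interval $I_0$ and $c_0>0$ such that $P\{\xi\in A\}\ge c_0\operatorname{Leb}(A\cap I_0)$ for all Borel sets $A$.

**(D′)** Condition (D) holds with $P\{\xi\in I_0\}=1$.

**(X)** For a constant $B$, $\ h\le Bp/n$ and $\max_{i\ne j}|H_{ij}|\le B(p\log n)^{1/2}/n$.

**Remarks.** (1) Symmetry is not assumed, and $\xi$ may have atoms. Condition (D′) holds if $R_i$ has a positive continuous density and $\psi$ is Lipschitz and attains its supremum and infimum. This includes the scores of Huber, Hampel and Tukey. Purely discrete scores are excluded, since for them $W$ is singular.

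(2) For an everywhere positive error density, condition (P) of [12] implies (D). Indeed, let $G$ be the error distribution function. The bound on sign changes in [12] makes each approximating function $\psi_n\circ G^{-1}$ convex or concave on each of boundedly many intervals. The uniform limit inherits this property and is not constant, so it is strictly monotone and Lipschitz on some interval.

(3) The two theorems hold for every design. Condition (X), which follows from the hypotheses of [12], only serves to express them in terms of $p$ and $n$. Section 3 verifies it for mixed normal designs.

## 2. THE TRANSFORMED CENTRAL LIMIT THEOREM FOR W

We first define the maps. Fix $r\ge1$. For $u,v\in\mathbb R^p$ and $0\le t\le1$ let

$$F(u)=\sum_{k=3}^{r+2}\frac{\kappa_k}{k!}\sum_i(y_i'u)^k,\qquad \Lambda_t(u)=\tfrac12|u|^2+F(tu),\qquad V_t(u)=(\nabla F)(tu),\tag{2.1}$$

$$\Xi_t(v,u)=F(tv+tu)-F(tv)-F(tu),\qquad \Theta_t(v,u)=v'\{V_t(v+u)-V_t(v)\}.$$

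Let $Q(u,z)$ be a polynomial with values in $\mathbb R^p$, and let $\partial$ be the gradient in $z$. Suppressing the dependence on $t$, define

$$Q^\sharp=e^{-\Lambda_t(\partial)}Q,\qquad \widehat Q(u)=\big[e^{\Xi_t(\partial,u)}Q(u,z)\big]_{z=u}.$$

Both exponential series terminate. Give $\kappa_k$ the *grade* $k-2$, and let grades add in products. We seek $S_t(z)=z+S_t^{(1)}(z)+\dots+S_t^{(r)}(z)$, with $S^{(g)}_t$ of grade $g$, such that for $L_t=\dot S_t+\Theta_t(\partial,u)S_t$,

$$\widehat L_t\ \text{ has no terms of grade at most } r.\tag{2.2}$$

A dot denotes differentiation in $t$. The part of $\widehat L_t$ of grade $g\le r$ is $\dot S_t^{(g)}(u)$ plus an expression in the lower grades of $S_t$ and $\dot S_t$. Hence (2.2) is solved recursively, by integrating polynomials in $t$, once a boundary value is given. By induction $S_t^{(g)}$ has degree at most $g+1$ and no constant term.

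Put $P_t=S_t^\sharp$. With the boundary value $S_1(z)=z$, define $T_r=P_0$. With the boundary value $S_0(z)=z$, define $N_r=P_1$. Both maps have degree at most $r+1$ and depend only on the design and $\kappa_3,\dots,\kappa_{r+2}$. For example,

$$T_1(z)=z+\frac{\kappa_3}6\sum_iy_i\{(y_i'z)^2-h_i\}.$$

For symmetric $\xi$ the odd grades vanish, so $T_1(z)=z$ and

$$T_3(z)=z+\frac{\kappa_4}{24}\sum_iy_i\{(y_i'z)^3-3h_i\,y_i'z\}.$$

Let $Z\sim\mathcal N_p(0,I)$, let $d_{TV}$ be the supremum of the difference of probabilities over Borel sets, and put

$$\Delta_r=\max\{d_{TV}(W,T_r(Z)),\ d_{TV}(N_r(W),Z)\}.$$

**Theorem 2.1.** *Let $X$ be any design of rank $p$, and let $r\ge1$.*

*(a) Under (P$_r$) and (D), with $C_1$ depending only on $r$ and the law of $\xi$,*
$$\Delta_r\le C_1\,p_*^{1/2}\,h^{(r+1)/2}.$$

*(b) Under (D′), with $\gamma$ absolute and $C_2$ depending only on the law of $\xi$,*
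$$\Delta_r\le p_*^{1/2}\,(C_2\,r^\gamma h)^{(r+1)/2}.$$

**Theorem 2.2.** *Let $m\ge3$. Suppose $\xi$ and $\xi^*$ have finite moments of order $2m$, equal moments up to order $m-1$, and different moments of order $m$. Form $W^*$ from $\xi^*$ as in (1.1), and let $\tau_m^2=\sum_{i,j}H_{ij}^m$. Then for every design, with $C_3$ depending only on $m$ and the two laws,*
$$d_{TV}(W,W^*)\ge\tau_m^2/(C_3+\tau_m^2).$$

The following consequences are derived in Section 3.

**Corollary.** *(i) Fix $r\ge1$ and assume (P$_r$), (D) and (X). If $p^{r+3}/n^{r+2}\to0$, then $\Delta_r\to0$.*

*(ii) Under the same three conditions, let $\xi^*$ be as in Theorem 2.2 with $m=r+3$. Then $d_{TV}(W,W^*)\to0$ only if $p^{r+3}/n^{r+2}\to0$, and the distance tends to one if this ratio diverges. Such a $\xi^*$ satisfying (D) always exists, so no approximation determined by the design and $r+2$ moments has a wider range than that in (i).*

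*(iii) Assume (D′) and take $r=\lceil\log 2p\rceil$. Then $\Delta_r\to0$ for every sequence of designs with $h\log^\gamma(2p)\to0$.*

For symmetric scores, (i) with $r=1$ gives the conclusion of [12] for all Borel sets when $p=o(n^{3/4})$. Taking $\xi^*$ normal in (ii) shows that this range is exact if $\kappa_4\ne0$. The cubic map $T_3$ extends it to $p=o(n^{5/6})$.

**Proof of Theorem 2.1.** Take $b\ge3r+5$, $\delta$ and $\eta$ from Lemma 2.1. It suffices to prove, for an absolute constant $\gamma_0$, that

$$\Delta_r\le p_*^{1/2}(b^{\gamma_0}h)^{(r+1)/2}.\tag{2.3}$$

In this section $C$ denotes absolute constants, and

$$\lambda=b^Ch^{1/2},\qquad \varepsilon=p_*^{1/2}\lambda^{r+1}.$$

The exponent in $\lambda$ is enlarged an absolute number of times, so factors $b^{Cr}$ can be absorbed into $\varepsilon$. We may assume that the right side of (2.3) is at most one. Then $h\le b^{-\gamma_0/2}$ by (1.2). For $\gamma_0$ large we therefore have $\lambda\le\frac12$ and $\varepsilon\le1$ throughout.

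Let $\eta_i$ be independent copies of $\eta$, independent of $Z$, and set

$$W_t=t\sum_iy_i\eta_i+\sigma_tZ,\qquad \sigma_t^2=1-t^2(1-\delta^2)\in[b^{-2},1].$$

Then $W_0=Z$, and $d_{TV}(W,W_1)\le\varepsilon^2$ by Lemma 2.2 and (1.2). It is thus enough to show, for either boundary value, that $d_{TV}(P_0(W_0),P_1(W_1))\le\varepsilon$. The idea is that $P_t$ is a truncated form of transport along the heat flow (Kim and Milman [11]), so the law of $P_t(W_t)$ hardly moves.

From here through Lemma 2.7, the sum in (2.1) is extended to $k=M:=3r+5$, and $\kappa_k$, $k\ge3$, denotes the cumulants of $\eta$. This changes neither $S_t$ nor $P_t$. Since $|\log Ee^{s\eta}|\le1$ for complex $|s|\le1/(2b)$, Cauchy's estimate gives

$$|\kappa_k|\le k!\,(2b)^k.\tag{2.4}$$

Write $|\cdot|$ for the Euclidean norm of any array. We use Gaussian integration by parts: for a smooth vector field $\rho(Z)$,

$$E\,\rho'\nabla\varphi(Z)=E\,\varphi(Z)(Z'\rho-\operatorname{div}\rho),\qquad E(Z'\rho-\operatorname{div}\rho)^2\le E|\rho|^2+E|\nabla\rho|^2.\tag{2.5}$$

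If $\rho$ is a polynomial of degree $k$, its Hermite expansion gives $E|\nabla\rho|^2\le kE|\rho|^2$.

A *test field* is a smooth map $\Phi:\mathbb R^p\to\mathbb R^p$ all of whose derivatives grow at most polynomially. A linear functional of $\Phi$ has *size* at most $s$ if it equals $E\rho'\Phi(W_t)$, where $E|\rho|^2\le s^2$ and $\rho$ is a polynomial in $Z$ of degree at most $b^3$ whose coefficients are bounded functions of the $\eta_i$.

We next cut off the region where the Jacobian $\nabla P_t$ is far from $I$. Let $D_j(z)$ be the $j$th derivative of $P_t(z)-z$. Regard it as a matrix whose columns are labelled by one differentiation index and whose rows are labelled by all other indices. Put $J=2r+1$, let $\|D\|_{2J}^{2J}=\operatorname{tr}(DD')^J$, and define

$$\Psi_t=\sum_{j=1}^{r+1}\|D_j\|_{2J}^{2J},\qquad \chi_t=\vartheta(4^J\Psi_t).$$

Here $\vartheta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. By Lemma 2.6, the event $\mathcal B_t=\{4^J\Psi_t(W_t)\ge\frac12\}$ satisfies

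$$P(\mathcal B_t)\le p_*\lambda^{2J}\le\varepsilon^2.\tag{2.6}$$

On the support of $\chi_t$ we have $\|D_j\|_{2J}\le\frac12$ for all $j$. The derivative of $D_j$ in a direction $v$ is $(v'\otimes I)D_{j+1}$, and $D_{r+2}=0$. Hölder's inequality for Schatten norms therefore gives, at the point $W_t$,

$$|\nabla\chi_t|\le b^C1_{\mathcal B_t},\qquad |\dot\chi_t|\le b^C1_{\mathcal B_t}\sum_j|\dot D_j|.\tag{2.7}$$

Let $f$ be smooth and compactly supported with $|f|\le1$, and put $\Pi(t)=E\,f(P_t(W_t))\chi_t(W_t)$. With all functions evaluated at $W_t$,

$$\dot\Pi(t)=E\,\chi_t\,(\nabla f)(P_t)'\frac{d}{dt}\{P_t(W_t)\}+E\,f(P_t)\nabla\chi_t'\,\dot W_t+E\,f(P_t)\dot\chi_t .$$

By Lemmas 2.6 and 2.7, (2.7) and the Cauchy–Schwarz inequality, the last two terms are bounded by

$$b^Cp_*^{1/2}\lambda\,P(\mathcal B_t)^{1/2}\le p_*\lambda^{J+1}=\varepsilon^2.$$

By Lemma 2.7 the first term equals $E\chi_t\rho'(\nabla f)(P_t)$, where $\rho$ is as in the definition of size and $E|\rho|^2\le\varepsilon^2$. This is

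$$E\,\tilde\rho'\,\nabla(f\circ P_t),\qquad \tilde\rho=\chi_t(\nabla P_t)^{-1}\rho .$$

On the support of $\chi_t$, the operator norms of $(\nabla P_t)^{-1}$ and $D_2$ are at most $2$ and $\frac12$. Together with (2.7), this yields

$$|\tilde\rho|+|\nabla_Z\tilde\rho|\le b^C(|\rho|+|\nabla_Z\rho|).$$

Applying (2.5) conditionally on the $\eta_i$ bounds the first term by $b^C\varepsilon$.

Thus $|\Pi(1)-\Pi(0)|\le\varepsilon$. By (2.6), removing the cutoff at the two endpoints costs at most $2\varepsilon^2$. Taking the supremum over $f$ proves (2.3). ∎

The first lemma supplies a variable with the moments of $\xi$ and a normal component, a device used by Zhilova [14]. Let $Z_0$ be an independent standard normal scalar.

**Lemma 2.1.** *Assume (P$_r$) and (D). There are $b\ge3r+5$, $\delta\in[1/b,1)$ and a random variable $\eta$, depending only on $r$ and the law of $\xi$, such that:*

*(i) $\tilde\xi=\eta+\delta Z_0$ has the same first $2r+5$ moments as $\xi$;*

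*(ii) $\eta$ lies in an interval contained in $[-b,b]$, on which its law dominates $b^{-1}\operatorname{Leb}$;*

*(iii) $E|\xi|^{2r+6}\le b^{2r+6}$, and the laws of $\xi$ and $\tilde\xi$ dominate $b^{-1}\operatorname{Leb}$ on a common interval of length $1/b$.*

*Under (D′) one may take $b=C_\xi r^3$, with $C_\xi$ depending only on the law of $\xi$.*

*Proof.* Put $m=2r+5$, and first assume (D′). Since $\operatorname{Var}\xi=1$, the interval $I_0$ has length at least $2$, and $c_0\le\frac12$. Let $\delta^2=c_0/(2m^6)$. For polynomials $\varphi$ of degree at most $m$ define

$$\ell(\varphi)=E\big[(e^{-\delta^2\partial^2/2}-1)\varphi\big](\xi).$$

Markov's inequality $\|\varphi'\|_\infty\le m^2\|\varphi\|_\infty$ on $I_0$ gives $|\ell(\varphi)|\le\delta^2m^4\|\varphi\|_\infty$. The orthonormal Legendre polynomials $e_k$ of $I_0$ satisfy $\|e_k\|_\infty^2\le(2k+1)/2$. Hence $q=\sum_{k\le m}\ell(e_k)e_k$ satisfies $|q|\le\delta^2m^6=c_0/2$ on $I_0$, and its integral over $I_0$ is $\ell(1)=0$.

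Let the law of $\eta$ be the law of $\xi$ plus $q(x)\,dx$ on $I_0$. Then $E\varphi(\eta)=E[e^{-\delta^2\partial^2/2}\varphi](\xi)$, which gives (i). On $I_0$ the density of $\tilde\xi$ is at least $\frac12c_0P\{0\le Z_0\le1\}$. All the claims now hold with $b=C_\xi r^3$.

In general, the vector $\mu$ of the first $m$ moments of $\xi$ is interior to the convex hull of the curve $(x,\dots,x^m)$. Otherwise a nonzero nonnegative polynomial would have expectation zero, contrary to (D). So $\mu$ is interior to the convex hull of a bounded part $|x|\le K$ of the curve. It is therefore the moment vector of a law on $[-K,K]$ that contains a small multiple of the uniform law. Apply the first case to that law. Since $\tilde\xi$ has a positive continuous density, (iii) holds after enlarging $b$. ∎

**Lemma 2.2.** $d_{TV}(W,W_1)\le b^{Cr}\sum_ih_i^{r+3}$.

*Proof.* Note that $W_1$ has the law of $\sum y_i\tilde\xi_i$. We split off a smooth component, as in Bally and Caramellino [1]. By rescaling $\exp\{-1/(x(1-x))\}$, whose $j$th derivative on $(0,1)$ is bounded by $(Cj)^{2j}$, we obtain a smooth $\omega$ supported on the interval in (iii) with

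$$\int\omega^2=1,\qquad \omega^2\le Cb,\qquad \|\omega^{(j)}\|_2\le b^{Cj}\quad(j\le b).$$

The laws of $\xi$ and $\tilde\xi$ both dominate $\alpha\omega^2$, where $\alpha=1/(Cb^2)\le\frac12$. Put each index in a set $\mathcal J$ independently with probability $\alpha$. For $i\in\mathcal J$ draw $\xi_i=\tilde\xi_i$ from $\omega^2$. For the other indices use the two residual laws. These share their first $2r+5$ moments, and their moments of order $k=2r+6$ are at most $b^{Cr}$.

Let $\Sigma=\sum_{i\in\mathcal J}y_iy_i'$. For symmetric matrices $A_i$ and independent signs $\epsilon_i$, the matrix Khintchine inequality [4] states that $E\operatorname{tr}(\sum\epsilon_iA_i)^{2q}\le(2q)^q\operatorname{tr}(\sum A_i^2)^q$. With $q=r+2$, symmetrization gives

$$E\operatorname{tr}(\Sigma-\alpha I)^{2q}\le(2q)^q\operatorname{tr}\Big(\sum h_iy_iy_i'\Big)^q\le(2q)^q\sum h_i^{q+1}.$$

The last step is Jensen's inequality with the weights $(y_i'e)^2$, summed over an orthonormal basis of eigenvectors $e$. Hence $\Sigma\ge\frac\alpha2I$ outside an event of probability at most $b^{Cr}\sum h_i^{r+3}$.

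Fix a set $\mathcal J$ with $\Sigma\ge\frac\alpha2I$. Let $f_{\mathcal J}$ be the density of $\sum_{i\in\mathcal J}y_i\xi_i$, and let $\Omega=\omega^{\otimes\mathcal J}$. Any $v\in\mathbb R^p$ equals $\sum_{i\in\mathcal J}a_iy_i$ with $a_i=y_i'\Sigma^{-1}v$, and $|a|^2\le2|v|^2/\alpha$. The directional derivative $\partial_v^kf_{\mathcal J}$ is the image of $\partial_a^k(\Omega^2)$ under a linear map, so

$$\|\partial_v^kf_{\mathcal J}\|_1\le\sum_j\binom kj\|\partial_a^j\Omega\|_2\,\|\partial_a^{k-j}\Omega\|_2 .$$

By Plancherel's theorem, $\|\partial_a^j\Omega\|_2^2=E(\sum a_i\nu_i)^{2j}$, where the $\nu_i$ are i.i.d. and symmetric with $E\nu_i^{2j}=\|\omega^{(j)}\|_2^2$. The scalar Khintchine inequality and Jensen's inequality bound this by $b^{Cj}|a|^{2j}$. Thus $\|\partial_v^kf_{\mathcal J}\|_1\le b^{Cr}|v|^k$.

Now replace the residual variables one at a time. By Taylor's formula in $L^1$, replacing the $i$th changes the conditional density of the sum by at most $b^{Cr}|y_i|^k=b^{Cr}h_i^{r+3}$. Summing over $i$ completes the proof. ∎

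For a tensor $A$ with at least two indices, let $\|A\|$ be the largest operator norm of the matrices obtained by dividing its indices into two nonempty groups. Put $K_k=\sum_iy_i^{\otimes k}$.

**Lemma 2.3.** *(a) For $k\ge2$, $\|K_k\|\le h^{(k-2)/2}$ and $|K_k|^2=\sum H_{ij}^k$. In particular $|\kappa_3K_3|^2\le p_*h$, and $|K_k|^2\le p_*h^{k-2}$ for $k\ge4$.*

*(b) Let $A\cdot B$ be a contraction of $A$ with $B$ over at least one pair of indices. If $B$ retains a free index, then $|A\cdot B|\le|A|\,\|B\|$. If both do, then also $\|A\cdot B\|\le\|A\|\,\|B\|$.*

*Proof.* (a) Let $U_j$ have rows $y_i^{\otimes j}$. Then $U_jU_j'$ is the $j$th entrywise power of the projection $H$, so its norm is at most $h^{j-1}$ by Schur's inequality. Each matrix formed from $K_k$ is some $U_j'U_{k-j}$. This proves the first claim, and the others are immediate.

(b) The first claim is the usual bound for the Euclidean norm of a matrix product. For the second, divide the free indices into nonempty input and output groups. After exchanging the groups if necessary, $A$ has a free input index and $B$ has a free output index. The matrix is then $(I\otimes B)(A\otimes I)$, where the contracted indices are outputs of $A$ and inputs of $B$. Each factor uses a division into two nonempty groups. ∎

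Let $U$ be a random vector with formal cumulant generating function $\Lambda_U$. Write ${:}U^{\otimes a}{:}$ for $e^{-\Lambda_U(\partial)}z^{\otimes a}$ evaluated at $z=U$. Square brackets denote contraction. Thus $Q^\sharp(W_t)=A[{:}W_t^{\otimes a}{:}]$ when $Q(z)=A[z^{\otimes a}]$ and $a\le M$.

**Lemma 2.4.** *Let $U=\sum y_i\zeta_i$, where the $\zeta_i$ are i.i.d. with mean zero and variance one. Suppose their $k$th cumulant is bounded in modulus by $\nu^k$ for $k\le N=2qa$. If $q=1$, then*

$$E\big|A[{:}U^{\otimes a}{:}]\big|^2\le(N\nu)^N|A|^2 .$$

*For any integer $q\ge1$, if the free indices are divided into two nonempty groups, then*

$$E\big\|A[{:}U^{\otimes a}{:}]\big\|_{2q}^{2q}\le(N\nu)^N|A|^2\|A\|^{2q-2}.$$

*The constant is read as $1$ when $a=0$.*

*Proof.* We use the diagram formula of Giraitis and Surgailis [9]. The expectation of a product of $2q$ factors ${:}U^{\otimes a}{:}$ is a sum of products of cumulants, over those partitions of the $N$ indices in which no block lies within one factor. This follows by comparing coefficients in

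$$E\exp\sum_j\{u_j'U-\Lambda_U(u_j)\}=\exp\Big\{\Lambda_U\Big(\sum_ju_j\Big)-\sum_j\Lambda_U(u_j)\Big\}.$$

There are at most $N^N$ terms. Each is a complete contraction of copies $A_1,\dots,A_{2q}$ of $A$ with cumulant tensors. A cumulant tensor of order $k$ is a multiple of $K_k$ with $\|\cdot\|\le\nu^k$, and it is joined to at least two copies. When $q>1$, consecutive copies are also joined through the trace.

List the copies in order, and insert each cumulant tensor just after the first copy to which it is joined. Every tensor other than $A_1$ and $A_{2q}$ is then joined to an earlier tensor and to a later one. Contract in this order, using Lemma 2.3(b) at the intermediate steps and the Cauchy–Schwarz inequality at the last. Each term is at most $\nu^N|A|^2\|A\|^{2q-2}$. ∎

The lemma applies to $W_t$, with $\zeta=t\eta+\sigma_tZ_0$. For $a,q\le b$, (2.4) allows $\nu=4b^3$. Since $b\ge8$,

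$$(N\nu)^{N/(2q)}\le b^{6a}.\tag{2.8}$$

Let $Q(u,z)=\sum A_{a,c}[u^{\otimes c},z^{\otimes a}]$ take values in $\mathbb R^p$, with $A_{a,c}$ symmetric in its $u$-indices and in its $z$-indices. With $w=b^7$, define

$$|Q|_*=\sum w^{a+c}|A_{a,c}|,\qquad [Q]=\sum w^{a+c}\max\{\|A_{a,c}\|,\ p_*^{-1/2}|A_{a,c}|\}.$$

The second norm is used only when $Q$ has no constant term, and $|Q|_*\le p_*^{1/2}[Q]$. Symmetrizing a tensor increases neither $|\cdot|$ nor $\|\cdot\|$, so any representation of $Q$ gives upper bounds. In particular, setting $z=u$ does not increase $[Q]$.

**Lemma 2.5.** *If $Q$ has no constant term and has degree at most $r+1$ in $z$, then $[\Theta_t(\partial,u)Q]\le\lambda[Q]$. Moreover,*

$$[V_t]+[S_t-z]+[\dot S_t]+[L_t]\le\lambda,\qquad [\widehat L_t]\le\lambda^{r+1}.$$

*Proof.* The parts of $\Xi_t(\partial,u)$ and $\Theta_t(\partial,u)$ of grade $k-2$ are combinations, with coefficients in $[0,1]$, of the operators

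$$\mathcal K_{j,l}=\kappa_k\sum_i(y_i'\partial)^j(y_i'u)^l,\qquad j+l=k,\quad j\ge1,\quad l\ge1.$$

Such an operator contracts a coefficient $A$ of $Q$ with $\kappa_kK_k$ over $j$ indices, and multiplies the result by at most $b^j$. The tensor $A$ retains its output index, and $K_k$ retains $l\ge1$ indices. Both parts of Lemma 2.3(b) therefore apply, so no factor depending on $p$ appears. By (2.4) and $k\le3(k-2)$,

$$[\mathcal K_{j,l}Q]\le\lambda^{k-2}[Q].$$

Lemma 2.3(a) gives $[\mathcal K_{j,l}z]\le\lambda^{k-2}$ directly.

An integer $g\ge1$ has $2^{g-1}$ compositions. So, after enlarging $\lambda$, the parts of $e^{\Xi_t}$ and $e^{\Xi_t}\Theta_t$ of grade $g$ have operator norm at most $\lambda^g$, and the part of $e^{\Xi_t}\Theta_tz$ of grade $g$ has norm at most $\lambda^g$. Fix this $\lambda$. Let $s_g=\sup_t[\dot S_t^{(g)}]$, which also bounds $[S_t^{(g)}]$. By (2.2) and induction,

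$$s_g\le\lambda^g+2\sum_{1\le j<g}\lambda^{g-j}s_j\le(3\lambda)^g .$$

For $g>r$ the same sum, restricted to $j\le r$, bounds the part of $\widehat L_t$ of grade $g$. Summing the geometric series proves the lemma. ∎

**Lemma 2.6.** $E\Psi_t(W_t)\le p_*\lambda^{2J}$, *and* $\sum_j\{E|\dot D_j(W_t)|^2\}^{1/2}\le p_*^{1/2}\lambda$.

*Proof.* Differentiation in $z$ commutes with $\sharp$, and it multiplies a coefficient $A_a$ of $S_t-z$ by at most $b^a$. By Lemma 2.4, (2.8) and Minkowski's inequality,

$$\{E\|D_j(W_t)\|_{2J}^{2J}\}^{1/(2J)}\le\sum_aw^a|A_a|^{1/J}\|A_a\|^{1-1/J}\le p_*^{1/(2J)}[S_t-z].$$

With Lemma 2.5 this gives the first claim. Next, $\dot\Lambda_t(v)=v'V_t(v)$, so

$$\dot P_t=\{\dot S_t-\partial'V_t(\partial)S_t\}^\sharp.\tag{2.9}$$

The operator $\partial'V_t(\partial)$ annihilates $z$. On the other terms of $S_t$ it contracts all indices of some $\kappa_kK_k$ with $A_a$, which retains its output index. By Lemma 2.3 the resulting coefficient has Euclidean norm at most $p_*^{1/2}\lambda^{k-2}\|A_a\|$. The polynomial in braces therefore has $|\cdot|_*\le p_*^{1/2}\lambda$, and Lemma 2.4 gives the second claim. ∎

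**Lemma 2.7.** *The functional $E\,\Phi(W_t)'\frac d{dt}\{P_t(W_t)\}$ has size at most $\varepsilon$. The functional $E\,\Phi(W_t)'\dot W_t$ has size at most $p_*^{1/2}\lambda$.*

*Proof.* We begin with the cumulant expansion of Stein's identity (compare Barbour [2]). There is a function $\theta$ with $|\theta|\le b^{CM}$ such that, for smooth $\varphi$,

$$E\eta\varphi(\eta)-(1-\delta^2)E\varphi'(\eta)-\sum_{k=2}^{M-1}\frac{\kappa_{k+1}}{k!}E\varphi^{(k)}(\eta)=E\theta(\eta)\varphi^{(M)}(\eta).$$

Indeed, by the recursion between moments and cumulants, the left side vanishes on polynomials of degree less than $M$. By Taylor's formula it is the integral of $\varphi^{(M)}$, over the interval in Lemma 2.1(ii), against a kernel bounded by $b^{CM}$. On that interval Lebesgue measure has density at most $b$ with respect to the law of $\eta$.

Apply this identity to each $\eta_i$, and use $EZ\varphi(W_t)=\sigma_tE\nabla\varphi(W_t)$. For $\varphi$ on $\mathbb R^p$, evaluated at $W_t$, we obtain

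$$E\dot W_t\varphi=EV_t(\nabla)\varphi+e(\varphi),\qquad EW_t\varphi=E\{\nabla+tV_t(\nabla)\}\varphi+t\,e(\varphi),\tag{2.10}$$

where $e(\varphi)=t^M\sum_iy_i\,E\theta(\eta_i)(y_i'\nabla)^M\varphi$.

For a polynomial $Q(u,z)$ put

$$\langle Q\rangle=E\,Q^\sharp(\nabla,W_t)'\Phi(W_t),$$

where the gradient substituted for $u$ acts on $\Phi$ alone. Let $\langle Q\rangle_i$ be the same expectation with the extra factor $\theta(\eta_i)$. All polynomials below have degree at most $r+1$ in $z$ and total degree at most $b^3$. By (2.5), moving one derivative off $\Phi$ costs a factor of at most $\sigma_t^{-1}(1+b^3)^{1/2}\le b^3$. With Lemma 2.4 and (2.8), this shows that

$$\langle Q\rangle\text{ has size at most }|Q|_*,\qquad\langle Q\rangle_i\text{ has size at most }b^{CM}|Q|_*.\tag{2.11}$$

The remainders will have the form

$$\mathcal E(Q)=t^M\sum_i\big\langle\{y_i'(u+\partial)\}^M(y_i'\partial)Q\big\rangle_i .$$

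Each of $y_i'u$ and $y_i'\partial$ multiplies $|\cdot|_*$ by at most $wh_i^{1/2}$, and $(y_i'\partial)z=y_i$. Also $\sum h_i^{(M+1)/2}\le p_*h^{(M-3)/2}$ by (1.2), and $M-3=3r+2$. Hence

$$\mathcal E(z)\text{ has size at most }p_*\lambda^{3r+2}\le\varepsilon^2,\qquad \mathcal E(Q)\text{ has size at most }p_*^{3/2}\lambda^{3r+2}[Q].\tag{2.12}$$

The last bound is at most $\varepsilon^3$ when $[Q]\le\lambda$.

By (2.10), $E\Phi'\dot W_t=\langle V_t(u)\rangle+\mathcal E(z)$. With Lemma 2.5, (2.11) and (2.12), this proves the second assertion.

For the first, apply coordinate $j$ of the first identity in (2.10) to $\varphi=\Phi'\partial_jP_t$, and sum over $j$. By Leibniz's rule the gradient of such a product corresponds to $u+\partial$. Adding the contribution of (2.9) gives

$$E\,\Phi(W_t)'\frac d{dt}\{P_t(W_t)\}=\langle L_t\rangle+\mathcal E(z)+\mathcal E(S_t-z).\tag{2.13}$$

It remains to replace $L_t$ by $\widehat L_t$. Let $Q$ be homogeneous of degree $a\ge1$ in $z$. Euler's identity $aQ=\sum z_j\partial_jQ$ gives

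$$aQ^\sharp=\sum_j\{z_j-\partial_j-tV_{t,j}(\partial)\}(\partial_jQ)^\sharp .$$

The second identity in (2.10) now yields

$$\langle Q\rangle=\langle Q_1\rangle+\frac ta\,\mathcal E(Q),\qquad Q_1=\frac1a\{u'\partial+t\Theta_t(\partial,u)\}Q.\tag{2.14}$$

This step preserves $\widehat Q$. To see this, put $\Gamma(v,u)=v'u+\Xi_t(v,u)$, so that $\widehat Q=[e^{\Gamma(\partial,u)}Q]_{z=0}$. Commuting $e^{\Gamma}$ past $z_j$ in Euler's identity replaces $z_j$, at $z=0$, by $\partial\Gamma/\partial v_j$. Since $v'\nabla_v\Gamma=v'u+t\Theta_t(v,u)$, we get $\widehat Q_1=\widehat Q$.

The operator $a^{-1}u'\partial$ only relabels an index, so $[Q_1]\le2[Q]$ by Lemma 2.5. The step lowers the degree in $z$ and raises the total degree by less than $M$. Apply (2.14) to all homogeneous parts of $L_t$ of positive degree in $z$, and repeat. After at most $r+1$ rounds the polynomial is free of $z$, and so equals $\widehat L_t$. By (2.12) the accumulated remainders have size at most $(r+1)2^{r+1}\varepsilon^3$.

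Finally, $\langle\widehat L_t\rangle$ has size at most $p_*^{1/2}[\widehat L_t]\le\varepsilon$. Together with (2.12) and (2.13), this proves the lemma. ∎

**Proof of Theorem 2.2.** Define the polynomial $f$ by $f(W)=K_m[{:}W^{\otimes m}{:}]$, and define $f^*$ in the same way from $W^*$. The cumulants agree below order $m$, so

$$f^*=f-\mu,\qquad \mu=\{\kappa_m(\xi^*)-\kappa_m(\xi)\}\,\tau_m^2.$$

Both $f(W)$ and $f^*(W^*)$ have mean zero. By Lemma 2.4 their variances are at most $s^2$, a constant multiple of $\tau_m^2$. Integrate $f-\mu/2$ against the difference of the two laws and apply the Cauchy–Schwarz inequality. This gives $\mu^2\le(4s^2+\mu^2)\,d_{TV}(W,W^*)$, which is the assertion. ∎

## 3. THE ROLE OF THE DESIGN MATRIX

We now evaluate the bounds for particular designs. Constants in this section may depend on $B$, on fixed $r$, and on the fixed distributions involved.

**Proposition 3.1.** *Under (X), for $r\ge1$ and $m\ge3$,*

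$$p_*h^{r+1}\le C\Big\{\frac{p^{r+3}}{n^{r+2}}+\Big(\frac pn\Big)^{r+1}p^{1/2}\log n\Big\},\tag{3.1}$$

$$\tau_m^2\ge\frac{p^m}{n^{m-1}}\Big\{1-B^{m-2}\,\frac{n(\log n)^{m/2-1}}{p^{m/2}}\Big\}.\tag{3.2}$$

*Proof.* Since $\sum h_i=p$, we have $p^m/n^{m-1}\le\sum h_i^m\le ph^{m-1}$. Since $\sum H_{ij}^2=p$, condition (X) gives

$$\sum_{i\ne j}|H_{ij}|^m\le p\{B(p\log n)^{1/2}/n\}^{m-2}.$$

These inequalities yield (3.2). Used with $m=3$ and $m=4$, they yield (3.1). ∎

**Proof of the Corollary.** (i) If $p\le n^{(r+2)/(r+3)}$, the second term in (3.1) is at most $n^{-r/(2r+6)}\log n$. Now apply Theorem 2.1(a).

(ii) Here $m=r+3\ge4$. Along any subsequence on which $p^m/n^{m-1}$ is bounded away from zero, the factor in braces in (3.2) tends to one, and Theorem 2.2 applies. To construct $\xi^*$, add to the law of $\xi$ the measure on $I_0$ whose density is a small multiple of the Legendre polynomial of degree $m$.

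(iii) By (1.2), $p_*\le(1+\kappa_3^2)e^r$. Theorem 2.1(b) then gives $\Delta_r\le C(eC_2r^\gamma h)^{(r+1)/2}$ with $C$ independent of $r$, and this tends to zero. ∎

The next result covers the random designs of [12] over the larger range of $p$ needed here. Its proof follows Lemma 3.1 of that paper.

**Proposition 3.2.** *Let $s_1,\dots,s_n$ lie in a fixed compact subset of $(0,\infty)$. Given these values, let the $x_i\sim\mathcal N_p(0,s_iI)$ be independent. If $\log n\le p\le n/2$, then for some $B$ condition (X) holds with probability tending to one.*

*Proof.* Put $A_i=X'X-x_ix_i'$. The least singular value of an $(n-1)\times p$ standard normal matrix is below $\sqrt{n-1}-\sqrt p-s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek [6]). With a chi-square tail bound, this shows that $\min_i\lambda_{\min}(A_i)\ge n/C$ and $\max_i|x_i|^2\le Cp$ with probability tending to one. On this event $h\le Cp/n$ and $|A_i^{-1}x_j|^2\le Cp/n^2$.

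For $i\ne j$, the Sherman–Morrison formula gives $|H_{ij}|\le|x_i'A_i^{-1}x_j|$. Given the other rows, $x_i'A_i^{-1}x_j$ is centered normal with variance $s_i|A_i^{-1}x_j|^2$. A union bound over the pairs $(i,j)$ completes the proof. ∎

For such designs, independent of the errors, the Corollary therefore holds conditionally on $X$, in probability. Under (D′) the approximation is then valid for $\log n\le p=o(n/\log^\gamma n)$.

The one-way layout shows what can happen without (X).

**Proposition 3.3.** *Consider $p$ groups of $k=n/p$ observations each.*

*(a) We have $p_*h^{r+1}=(1+\kappa_3^2)\tau_{r+3}^2=(1+\kappa_3^2)\,p^{r+2}/n^{r+1}$. Thus, under (P$_r$) and (D), the exact range for approximations based on $r+2$ moments is $p=o(n^{(r+1)/(r+2)})$.*

*(b) Suppose that $\xi$ has an atom of mass $\pi$, that $p\to\infty$, and that $k\le\log p/\{2\log(1/\pi)\}$. Then $d_{TV}(N(W),Z)\to1$ for any sequence of polynomial maps $N:\mathbb R^p\to\mathbb R^p$.*

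*Proof.* Here $H_{ij}=1/k$ within groups and $H_{ij}=0$ otherwise. So $\sum H_{ij}^m=pk^{2-m}$, and (a) follows from Theorems 2.1(a) and 2.2.

For (b), let the atom be at $a$. The coordinates of $W$ are independent, and each equals $a\sqrt k$ with probability at least $\pi^k\ge p^{-1/2}$. With probability tending to one, $W$ therefore lies in a fixed finite union of hyperplanes. The image of that union under $N$ has Lebesgue measure zero. ∎

Huber's score has atoms, so (b) applies to it. For arbitrary designs, the condition $h\log^\gamma(2p)\to0$ in the Corollary is thus best possible apart from the value of $\gamma$, which we have not tried to optimize.
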